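\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}(\rho,\beta)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal convergence rates for forward-backward dynamical systems of every order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We determine how fast a dynamical system driven by the forward-backward operator can approach the zero of $A+B$, where $A$ is maximally monotone, $B$ is monotone and Lipschitz continuous, and only the sum is strongly monotone. If $\kappa$ is the condition number, the best exponential rate of a normalized system of order $m$ with constant coefficients is, up to absolute constants, the reciprocal of $\min\{m,\ln\kappa\}\,\kappa^{2m/(2m-1)}$. The known time scale $\kappa^2$ thus drops to $\kappa^{4/3}$ at order two and to $\kappa\ln\kappa$ at order $\ln\kappa$. The optimal systems are explicit and their Euler discretizations keep the rate. No deterministic algorithm that uses only the forward-backward operator with one step size improves on $\kappa\ln\kappa$. Finally, for every step size, a system of fractional order converges strongly without strong monotonicity or cocoercivity, provided its order lies below a sharp threshold.

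\section{Introduction and preliminaries}\label{sec1}

This paper determines the best convergence rates that forward-backward dynamics can achieve for the problem
\begin{equation}\label{pr}
\text{find } x^*\in\HH \text{ such that } 0\in Ax^*+Bx^*.
\end{equation}
Here $\HH$ is a real Hilbert space, $A:\HH\rightrightarrows\HH$ is maximally monotone, and $B:\HH\to\HH$ is monotone and $\frac1\beta$-Lipschitz continuous. We write $\PP$ for the class of all such problems in which $A+B$ is $\rho$-strongly monotone. For a step size $\eta>0$ we set
$$T=J_{\eta A}\circ(\id-\eta B),\qquad R=\id-T,\qquad \kappa=\frac1{\rho\beta}.$$

Bo\c t and Csetnek \cite{bc} proved exponential convergence on $\PP$ for the first order system
\begin{equation}\label{bc1}
\dot x(t)+\lambda(t)R(x(t))=0
\end{equation}
and for the second order system
\begin{equation}\label{bc2}
\ddot x(t)+\gamma(t)\dot x(t)+\lambda(t)R(x(t))=0.
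\end{equation}
Earlier work on these systems took $B$ to be a gradient or a cocoercive operator \cite{aa,antipin,attalv,bolte}. The price paid in \cite{bc} for dropping cocoercivity is a step size $\eta=O(\beta/\kappa)$. For \eqref{bc1} with $\lambda\equiv1$ the resulting rate is of order $\kappa^{-2}$, as for the classical forward-backward algorithm.

The methods of Tseng \cite{tseng} and of Malitsky and Tam \cite{mt} allow steps of order $\beta$ and lead to rates of order $\kappa^{-1}$. They do so by using values of $B$ outside the forward-backward step. Relaxed, inertial and anchored forward-backward schemes, like \eqref{bc1} and \eqref{bc2}, see the problem only through $T$. For such schemes we know of no published rate better than $\kappa^{-2}$ on the whole class $\PP$. This leaves open whether a second order system can be faster than a first order one, and what higher orders can add.

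We answer these questions for the systems
\begin{equation}\label{gen}
\dot z(t)=Ez(t)+fR(x(t)),\qquad x(t)=g^\top z(t),\qquad z(t)\in\HH^m,
\end{equation}
where $E\in\R^{m\times m}$ and $f,g\in\R^m$. With constant coefficients, \eqref{bc1} and \eqref{bc2} are of this form for $m=1$ and $m=2$. Our main result, Theorem \ref{main}, states that once the unit of time is fixed, the best rate at order $m$ is comparable to $1/\Theta_m(\kappa)$, where
$$\Theta_m(\kappa)=\min\{m,\ln\kappa\}\;\kappa^{\frac{2m}{2m-1}}.$$
The constants depend neither on $m$ nor on $\kappa$. The successive time scales are therefore
$$\kappa^2,\quad\kappa^{4/3},\quad\kappa^{6/5},\quad\dots,\quad\kappa\ln\kappa.$$
The same holds for stationary iterations that store $m$ vectors. By Theorem \ref{all}, no deterministic algorithm based on $T$ improves on the last value. In this sense Tseng's correction step is worth exactly a factor $\ln\kappa$.

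In the last part of the paper we replace $\dot x$ in \eqref{bc1} by a Caputo derivative of order $\alpha$. If $\alpha<\frac2\pi\arctan\frac\beta\eta$, the trajectories converge strongly whenever \eqref{pr} has a solution. Above this threshold they can be unbounded. Fractional systems have been used before for equilibrium problems (see, for instance, \cite{tcct}). The point here is that monotonicity alone suffices, for every step size.

Several ideas come from elsewhere. Moving averages with geometrically spaced rates are a standard way of approximating fractional derivatives \cite{oust}. Lower bounds obtained by testing stationary methods on linear problems appear in \cite{ass,azizian} and, in continuous time, in \cite{mj}. Planar rotations give the sharp step size of the Malitsky--Tam method in \cite{shehu}. We also use an integral estimate going back to Newman \cite{newman} and the resisting oracle technique of Nemirovsky \cite{nem}.

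We close this section with definitions and two inequalities. For monotone operators and their resolvents $J_A=(\id+A)^{-1}$ we follow \cite{book}. Throughout,
$$\delta=\frac\eta\beta,\qquad \mu=\eta\rho=\frac\delta\kappa,\qquad G=\id+\eta B,\qquad \alpha_*=\frac2\pi\arctan\frac1\delta.$$
The operator $G$ is $1$-strongly monotone and $(1+\delta)$-Lipschitz continuous, and $\zer R=\zer(A+B)$.

\begin{definition}\label{def}
(a) We call \eqref{gen} a \emph{system of order $m$}. It is \emph{normalized} if $\|E\|\le2$ and $\|f\|\|g\|\le1$. It \emph{has rate} $\sigma>0$ if, for every problem in $\PP$, the trajectory with $z(0)=0$ satisfies $\|x(t)-x^*\|=O(e^{-\sigma t})$.

(b) An \emph{iteration of order $m$} is a recursion $z^{k+1}=z^k+Ez^k+fR(x^k)$, $x^k=g^\top z^k$, with arbitrary $E,f,g$. It \emph{has rate} $\sigma\in(0,1)$ if, for every problem in $\PP$, the sequence with $z^0=0$ satisfies $\|x^k-x^*\|=O((1-\sigma)^k)$.

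In both cases $\eta,E,f,g$ may depend on $\rho,\beta,m$, but not on the problem.
\end{definition}

Some normalization is needed in (a), since rescaling time changes the rate arbitrarily. Every system becomes normalized when it is slowed down enough.

Part (i) of the next lemma is classical. It expresses the firm nonexpansiveness of the Douglas--Rachford operator \cite{lm} and underlies the projection methods of \cite{st}. In part (ii) the difficulty is that $A$ is evaluated at $Tx$ and $B$ at $x$, whereas strong monotonicity of the sum concerns their values at a common point.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] For all $x,y\in\HH$ one has $\ip{Rx-Ry}{Gx-Gy}\ge\|Rx-Ry\|^2$. In particular, $R$ is $(1+\delta)$-Lipschitz continuous.
\item[(ii)] For a problem in $\PP$ and every $x\in\HH$ one has
$$\ip{Rx}{Gx-Gx^*}\ge\Big(1-\delta-\frac\mu4\Big)\|Rx\|^2+\frac\mu8\|x-x^*\|^2.$$
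\end{enumerate}
\end{lemma}

\begin{proof}
Put $a_x=Rx-\eta Bx\in\eta A(Tx)$. Expanding the inner products gives
\begin{equation}\label{ident}
\ip{Rx-Ry}{Gx-Gy}=\|Rx-Ry\|^2+\ip{a_x-a_y}{Tx-Ty}+\eta\ip{Bx-By}{x-y},
\end{equation}
which proves (i).

For (ii), replace $A$ by $\eta(A(x^*+\cdot)+Bx^*)$ and $B$ by $\eta(B(x^*+\cdot)-Bx^*)$. We may then assume that $\eta=1$, $x^*=0$, $B0=0$ and $0\in A0$, with $B$ being $\delta$-Lipschitz and $A+B$ being $\mu$-strongly monotone. Write $r=Rx$, $p=Tx$, $w=p/2$ and $v=x-w$, so that $v-w=r$. Adding $\ip{Bx-Bw}{v}\ge0$ and $\ip{Bx-Bv}{w}\ge0$, we get
\begin{equation}\label{midB}
\ip{Bx}{x}\ge\ip{Bw}{w}+\ip{Bv}{v}-\ip{Bv-Bw}{v-w}\ge\ip{Bw}{w}-\delta\|r\|^2.
\end{equation}
For $s>0$ let $w_s=J_{sA}w$ and $u_s=(w-w_s)/s\in Aw_s$. Since $p-w_s=w_s+2su_s$, monotonicity of $A$ yields
$$\ip{a_x}{p-w_s}\ge\ip{u_s}{w_s}+\frac2s\|w-w_s\|^2.$$
As $\ip{u_s}{w_s}\ge0$ and $\|w_s\|\le\|w\|$, it follows that $w_s\to w$ when $s\downarrow0$. We also have $\ip{u_s}{w_s}\ge\mu\|w_s\|^2-\ip{Bw_s}{w_s}$. Passing to the limit and using $\ip{a_x}{p}\ge0$, we obtain
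$$\ip{a_x}{p}\ge\frac12\ip{a_x}{p}\ge\frac\mu4\|p\|^2-\ip{Bw}{w}.$$
Insert this and \eqref{midB} in \eqref{ident} with $y=0$, and use $\|p\|^2\ge\frac12\|x\|^2-\|r\|^2$.
\end{proof}

\section{Convergence rates for dynamical systems of order $m$}\label{sec2}

In this section we couple the first order system to $m-1$ moving averages of its own trajectory:
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x(t)+\dfrac1m\displaystyle\sum_{j=1}^{m-1}\dot y_j(t)=J_{\eta A}\big(x(t)-\eta B(x(t))\big)-x(t)\\[3ex]
\dot y_j(t)=q^{2j}\big(x(t)-y_j(t)\big),\qquad j=1,\dots,m-1,
\end{array}\right.
\end{equation}
where $q\in(0,1)$. The vector field is Lipschitz continuous, so every initial state generates a unique global solution of class $C^1$.

In the coordinates $z_0=x$, $z_j=y_j/\sqrt m$, the system has the form \eqref{gen} with $g=-f=(1,0,\dots,0)^\top$. The matrix $-E$ is symmetric, with quadratic form
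$$0\le\sum_{j=1}^{m-1}q^{2j}\Big(\frac{z_0}{\sqrt m}-z_j\Big)^2\le2\|z\|^2\qquad(z\in\R^m).$$
Hence \eqref{sys} is a normalized system of order $m$. Its explicit Euler discretization,
\begin{equation}\label{euler}
\left\{\begin{array}{l}
y_j^{k+1}=y_j^k+hq^{2j}(x^k-y_j^k),\qquad j=1,\dots,m-1\\[1ex]
x^{k+1}=x^k+h(Tx^k-x^k)-\frac1m\sum_{j=1}^{m-1}(y_j^{k+1}-y_j^k),
\end{array}\right.
\end{equation}
is an iteration of order $m$.

\begin{theorem}\label{upper}
Let $m\ge1$ and $\kappa\ge1$, and consider a problem in $\PP$. Choose
$$q=(160\kappa)^{-\frac1{2m-1}},\qquad\eta=\frac{\beta q}{20m},\qquad\sigma=\frac{q^{2m}}{20m}=\frac1{20m}(160\kappa)^{-\frac{2m}{2m-1}}.$$
For an arbitrary initial state $(x^0,y_1^0,\dots,y_{m-1}^0)$ put $M=\|x^0-x^*\|^2+\frac1m\sum_j\|y_j^0-x^*\|^2$. Then the solution of \eqref{sys} and, for $0<h\le\frac1{10}$, the sequence \eqref{euler} satisfy
$$\|x(t)-x^*\|^2\le\tfrac73Me^{-2\sigma t}\quad(t\ge0),\qquad\|x^k-x^*\|^2\le\tfrac73M(1-2h\sigma)^k\quad(k\ge0).$$
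\end{theorem}

\begin{proof}
After a translation, $x^*=0$. The parameters satisfy
\begin{equation}\label{par}
\frac\delta q=\frac1{20m},\qquad\frac\mu8=\frac{q^{2m}}m,\qquad\delta+\frac\mu4\le\frac14.
\end{equation}
For a state $y=(y_0,\dots,y_{m-1})$, where $y_0=x$, set $y_m=0$, $b_j=\eta(By_j-B0)$ and $c_j=1+j/m\le2$. Define
\begin{gather*}
\|y\|_m^2=\|y_0\|^2+\frac1m\sum_{j=1}^{m-1}\|y_j\|^2,\qquad
\Phi(y)=\sum_{j=1}^{m-1}c_{j-1}\ip{b_j}{y_{j-1}-y_j},\\
V(y)=\tfrac12\|y\|_m^2+\Phi(y).
\end{gather*}
The term $\Phi$ replaces the potential that $B$ lacks. It is a weighted Riemann sum for the work of $\eta(B-B0)$ along the polygon through the moving averages. Since $|\Phi(y)|\le4\delta\sum_{j=0}^{m-1}\|y_j\|^2\le\frac15\|y\|_m^2$, we have
\begin{equation}\label{equiv}
\tfrac3{10}\|y\|_m^2\le V(y)\le\tfrac7{10}\|y\|_m^2.
\end{equation}

In what follows, sums without limits run over $1\le j\le m-1$. Put
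$$r=Rx,\quad u_j=x-y_j,\quad e_j=q^j\|u_j\|,\quad S^2=\sum_{j=1}^me_j^2,\quad D=\|r\|^2+\frac{S^2}m.$$
Note that $u_0=0$ and $u_m=x$. The vector field $d$ of \eqref{sys} has the components $d_j=q^{2j}u_j$ for $1\le j\le m-1$ and $d_0=-r-\frac1m\sum d_j$. Hence $\|d_j\|\le e_j$ for $j\ge1$, $\|d_0\|\le\|r\|+S/\sqrt m$, and $\|d\|_m^2\le3D$.

Let $y^+=y+hd$, and let $b_j^+$ be the corresponding values of $b_j$. The quadratic part of $V$ changes by
\begin{equation}\label{quad}
\tfrac12\|y^+\|_m^2-\tfrac12\|y\|_m^2=-h\ip rx-\frac hm\sum e_j^2+\frac{h^2}2\|d\|_m^2.
\end{equation}
Further, $\Phi(y^+)-\Phi(y)=I_1+hI_2$, where
$$I_1=\sum c_{j-1}\ip{b_j^+-b_j}{y_{j-1}^+-y_j^+},\qquad I_2=\sum c_{j-1}\ip{b_j}{d_{j-1}-d_j}.$$
From $\|b_j^+-b_j\|\le\delta h\|d_j\|$ and $y_{j-1}-y_j=u_j-u_{j-1}$ we get
$$I_1\le2\delta h\sum e_j(e_j+qe_{j-1})+2\delta h^2\sum\|d_j\|\big(\|d_{j-1}\|+\|d_j\|\big)\le4\delta hS^2+\frac{h^2}5\|d\|_m^2.$$
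In $I_2$ we sum by parts, using $b_m=0$ and $-r=d_0+\sum(c_j-c_{j-1})d_j$. As $\|b_j-b_0\|\le\delta\|u_j\|$, this gives
\begin{align*}
I_2+\ip r{b_0}&=\ip{b_1-b_0}{d_0}+\sum\ip{c_j(b_{j+1}-b_0)-c_{j-1}(b_j-b_0)}{d_j}\\
&\le\frac\delta qe_1(\|r\|+S)+2\delta\sum e_j\Big(\frac{e_{j+1}}q+e_j\Big)\le\frac\delta q\big(S\|r\|+5S^2\big).
\end{align*}
By Lemma \ref{basic}(ii) and \eqref{par}, $\ip r{x+b_0}\ge\frac34\|r\|^2+\frac1me_m^2$. Adding these estimates to \eqref{quad} and using $S\|r\|\le S^2+\frac14\|r\|^2$, we obtain for $0<h\le\frac1{10}$
\begin{align*}
V(y^+)-V(y)&\le h\Big(-\frac34\|r\|^2-\frac{S^2}m+\frac{S\|r\|+9S^2}{20m}\Big)+\frac7{10}h^2\|d\|_m^2\\
&\le-\frac h2D+\frac{21}{10}h^2D\le-\frac h4D.
\end{align*}
Finally, $y_j=u_m-u_j$ implies $\|y\|_m^2\le3\sum_{j=1}^m\|u_j\|^2\le3mq^{-2m}D$. Together with \eqref{equiv}, this yields
\begin{equation}\label{decay}
V(y+hd)\le(1-2h\sigma)V(y).
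\end{equation}
The discrete estimate follows from \eqref{decay} and \eqref{equiv}. Since $V$ is locally Lipschitz continuous, letting $h\downarrow0$ in \eqref{decay} gives $\frac d{dt}V(y(t))\le-2\sigma V(y(t))$ for almost every $t$. Integration proves the continuous estimate.
\end{proof}

\begin{remark}
For $m=2$, eliminating $y_1$ from \eqref{sys} gives
\begin{equation}\label{second}
\ddot x(t)+\tfrac32q^2\dot x(t)+\frac d{dt}R(x(t))+q^2R(x(t))=0.
\end{equation}
This is \eqref{bc2} with an added Newton-like damping term, of the kind studied in \cite{aabr,al}. The step size is of order $\beta\kappa^{-1/3}$ and the rate is of order $\kappa^{-4/3}$. Remark \ref{nodamp} shows that the added term is needed for this gain.
\end{remark}

\section{Optimality of the convergence rates}\label{sec3}

The lower bounds rest on linear problems in the plane $\CC\cong\R^2$. They are indexed by the complement of the sector
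$$\Sigma=\{\zeta\in\CC:\re\zeta>\delta|\im\zeta|\}=\{\zeta\ne0:|\arg\zeta|<\pi\alpha_*/2\}.$$

\begin{lemma}\label{plane}
For every $\zeta\in\CC\setminus\Sigma$ and $x^*\in\CC$ there is a problem in $\PP$ on $\HH=\CC$, with solution $x^*$, for which
$$Tx-x^*=\tau(x-x^*),\qquad\text{where }\tau=\frac1{(1+\mu)(1-\zeta)}.$$
\end{lemma}

\begin{proof}
Choose $b=\pm i\delta$ such that $\re((1-b)\zeta)=\re\zeta-\delta|\im\zeta|\le0$. Then the number $a=(1+\mu)(1-b)(1-\zeta)-1$ satisfies $\re a\ge\mu$. Take $\eta Ax=a(x-x^*)$ and $\eta Bx=b(x-x^*)$, so that $\tau=(1-b)/(1+a)$.
\end{proof}

We call these numbers $\tau$ \emph{multipliers}. None of them equals $1$, because $\mu/(1+\mu)\in\Sigma$.

\begin{lemma}\label{elem}
If $\kappa\ge3$ and $\delta>\tan\frac\pi{4m}$, then $\big(1+\frac\kappa{2\delta}\big)^{1/\alpha_*}\ge\frac1{16}\Theta_m(\kappa)$.
\end{lemma}

\begin{proof}
If $\delta>1$, then $1/\alpha_*\ge\max\{2,\delta\}$. Since $(1+\frac\kappa{2\delta})^\delta$ increases with $\delta$, the left-hand side is at least $(1+\kappa/4)^2$. This suffices, as $\Theta_m(\kappa)\le\kappa^2$.

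If $\delta\le1$, write $1/\alpha_*=1+v$. From $1-\alpha_*=\frac2\pi\arctan\delta$ we get $\frac1{2m-1}<v\le1$ and $v\ge\delta/2$. The left-hand side is therefore at least $\kappa^{1+v}/(4\delta)\ge\kappa^{1+v}/(8v)$. The function $v\mapsto\kappa^v/v$ has the minimum $e\ln\kappa$ and increases for $v\ge1/\ln\kappa$. If $2m-1\le\ln\kappa$, it follows that $\kappa^v/v\ge m\kappa^{1/(2m-1)}$. Otherwise, $\kappa^v/v\ge e\ln\kappa\ge\kappa^{1/(2m-1)}\ln\kappa$.
\end{proof}

The next lemma is where the order enters. It limits the growth of a rational function of given degree whose values stay in $\Sigma$.

\begin{lemma}\label{rational}
Let $\kappa\ge3$ and $0<\varepsilon<1$. Let $Z$ be a real rational function of degree at most $m$ that maps $\{\re s>0\}$ into $\Sigma$ and satisfies $Z(1)/Z(\varepsilon)\ge1+\frac\kappa{2\delta}$. Then
$$\varepsilon\le2\mu\qquad\text{and}\qquad\varepsilon\le\frac{220}{\Theta_m(\kappa)}.$$
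\end{lemma}

\begin{proof}
The harmonic function $\arg Z$ is bounded, so it is the Poisson integral of its boundary values $\vartheta(\omega)=\arg Z(i\omega)$. These are odd in $\omega$ and satisfy $|\vartheta|\le\pi\alpha_*/2$. By the Cauchy--Riemann equations,
$$\frac d{ds}\ln Z(s)=\frac2\pi\int_0^\infty\frac{2s\omega\,\vartheta(\omega)}{(s^2+\omega^2)^2}\,d\omega\qquad(s>0).$$
Integrating over $[\varepsilon,1]$, we find
\begin{equation}\label{bode}
\ln\Big(1+\frac\kappa{2\delta}\Big)\le\frac2\pi\int_0^\infty|\vartheta|\,d\nu,\qquad d\nu=\Big(\frac\omega{\omega^2+\varepsilon^2}-\frac\omega{\omega^2+1}\Big)d\omega.
\end{equation}
The measure $\nu$ has total mass $\ln(1/\varepsilon)$, and $0\le d\nu\le d\omega/\omega$. Hence $1/\varepsilon\ge(1+\frac\kappa{2\delta})^{1/\alpha_*}$. This proves $\varepsilon\le2\mu$. By Lemma \ref{elem}, it also proves the second bound when $\delta>\Delta:=\tan\frac\pi{4m}$.

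Assume now that $\delta\le\Delta$, and put $\psi=\frac\pi2-|\vartheta|\ge\arctan\delta$. By \eqref{bode}, $\frac2\pi\int\psi\,d\nu\le\ln\frac{2\delta}{\kappa\varepsilon}$. Markov's inequality gives
\begin{equation}\label{large}
\nu\Big\{\psi>\frac\pi{4m}\Big\}\le2m\ln\frac{2\delta}{\kappa\varepsilon}.
\end{equation}

To estimate the complementary set, write $Z=P/Q$ with real polynomials of degree at most $m$, and $P(i\omega)Q(-i\omega)=U(\omega)+iW(\omega)$. The real polynomials $U$ and $W$ have degree at most $2m$, $U$ is even, $W$ is odd, and $\tan\psi=|U/W|$. For $y,c>0$ let $k(y,c)=\ln\frac{y+c}{|y-c|}$. This kernel is symmetric and equals $2\sum_{n\text{ odd}}(c/y)^n/n$ for $c<y$. Termwise integration shows that $\int_0^\infty k(y,c)\frac{dc}c=\frac{\pi^2}2$ and that, for $\delta\le y\le\Delta$,
$$\int_0^\delta k(y,c)\frac{dc}c\le k(y,\delta),\qquad\int_\Delta^\infty k(y,c)\frac{dc}c\le k(y,\Delta).$$
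Let $\varsigma$ be the measure $dc/c$ on $[\delta,\Delta]$ plus unit masses at $\delta$ and at $\Delta$. Then
\begin{equation}\label{sweep}
\int k(y,c)\,d\varsigma(c)\ge\frac{\pi^2}2\qquad(\delta\le y\le\Delta).
\end{equation}
For fixed $c>0$ the polynomial $p=U-cW$ is nonzero, and
$$k(\tan\psi(\omega),c)=\bigg|\ln\Big|\frac{p(\omega)}{p(-\omega)}\Big|\bigg|\le\sum_ak(\omega,|a|),$$
where $a$ runs over the at most $2m$ nonzero roots of $p$, counted with multiplicity. Thus $\int_0^\infty k(\tan\psi(\omega),c)\frac{d\omega}\omega\le m\pi^2$. We integrate this with respect to $\varsigma$ and use \eqref{sweep} to get
\begin{equation}\label{small}
\nu\Big\{\psi\le\frac\pi{4m}\Big\}\le2m\Big(2+\ln\frac\Delta\delta\Big).
\end{equation}
Adding \eqref{large} and \eqref{small} gives $\ln\frac1\varepsilon\le2m\ln\frac{2e^2\Delta}{\kappa\varepsilon}$. As $\Delta\le1/m$, we conclude that
\[\frac1\varepsilon\ge\Big(\frac{m\kappa}{2e^2}\Big)^{\frac{2m}{2m-1}}\ge\frac{\Theta_m(\kappa)}{4e^4}\ge\frac{\Theta_m(\kappa)}{220}.\qedhere\]
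\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. For every $m\ge1$ and $\kappa\ge3$, the supremum $\sigma_m$ of the rates of all normalized systems of order $m$, over all step sizes, satisfies
$$\frac c{\Theta_m(\kappa)}\le\sigma_m\le\frac C{\Theta_m(\kappa)}.$$
The same bounds hold for the supremum of the rates of all iterations of order $m$.
\end{theorem}

\begin{proof}
For $n=\min\{m,\lceil\ln\kappa\rceil\}$ one has $n\kappa^{2n/(2n-1)}\le2e\,\Theta_m(\kappa)$. Apply Theorem \ref{upper} with order $n$ and $h=\frac1{10}$, and append $m-n$ idle variables. This proves the left inequality for systems and for iterations.

Consider next a normalized system of order $m$ with rate $\sigma$. The real rational function $H(s)=-g^\top(s\id-E)^{-1}f$ has degree at most $m$, and $|H(s)|\le1/(|s|-2)$ for $|s|>2$. Run the system from $z(0)=0$ on a problem from Lemma \ref{plane} with $x^*=1$. The Laplace transform of $x(\cdot)-1$ is
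\begin{equation}\label{laplace}
-\frac1{s\,\big(1+(1-\tau)H(s)\big)}.
\end{equation}
For every multiplier $\tau$, this function has no pole in $\Omega=\{\re s>-\sigma\}$. In particular, $H$ has a pole at $0$. For $\tau=1/(1+\mu)$, the function \eqref{laplace} has at least one pole, and all its poles lie in $\{|s|\le3\}$. Hence $\sigma\le3$.

Define
\begin{equation}\label{zeta}
\zeta(s)=1-\frac{H(s)}{(1+\mu)(1+H(s))}.
\end{equation}
Suppose that $\zeta(s)\in\CC\setminus\Sigma$ for some $s\in\Omega$. The multiplier that corresponds to this value satisfies $1+(1-\tau)H(s)=0$, which has been excluded. Moreover, $\zeta$ has no pole in $\Omega$, since near a pole it would take finite values outside $\Sigma$. Thus $\zeta(\Omega)\subseteq\Sigma$.

We have $\zeta(0)=\mu/(1+\mu)$, and $|H(5)|\le\frac13$ gives $\zeta(5)\ge(\mu+\frac12)/(1+\mu)$. Therefore $\zeta(5)/\zeta(0)\ge1+\frac\kappa{2\delta}$. Lemma \ref{rational}, applied to $Z(s)=\zeta((5+\sigma)s-\sigma)$ and $\varepsilon=\sigma/(5+\sigma)\ge\sigma/8$, yields
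\begin{equation}\label{both}
\sigma\le16\mu\qquad\text{and}\qquad\sigma\le\frac{1760}{\Theta_m(\kappa)}.
\end{equation}

Finally, consider an iteration with rate $\sigma$, and put $\theta=1-\sigma$. Now \eqref{laplace} is the sum of the series $\sum_{k\ge0}(x^k-1)(1+s)^{-k-1}$, so it has no pole in $\{|1+s|>\theta\}$. As before, $\zeta$ maps this region into $\Sigma$ and $\zeta(0)=\mu/(1+\mu)$, while $\zeta(\infty)=1$. Lemma \ref{rational} applies to $Z(s)=\zeta\big(\theta\frac{1+s}{1-s}-1\big)$ and $\varepsilon=\frac{1-\theta}{1+\theta}\ge\frac\sigma2$. It gives $\sigma\le440/\Theta_m(\kappa)$.
\end{proof}

\begin{remark}\label{nodamp}
Without the extra damping term of \eqref{second}, order two brings no gain. Let $\kappa\ge4$ and $\delta\ge6/\kappa$. On $\CC$, let $\eta A$ and $\eta B$ be the multiplications by $\mu-i\delta/2$ and $i\delta$. Then $\ip{Rx}x$ has the sign of $\mu(1+\mu)-\delta^2/4$, which is negative. Along \eqref{bc2}, with $\lambda\ge0$, the function $\varphi=\frac12\|x\|^2$ satisfies
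$$\ddot\varphi+\gamma\dot\varphi=\|\dot x\|^2-\lambda\ip{Rx}x\ge0.$$
If $\dot x(0)=0$, it never decreases. So convergence forces $\delta<6/\kappa$, that is, $\mu<6\kappa^{-2}$. For constant coefficients and a normalized system, \eqref{both} then gives $\sigma\le96\kappa^{-2}$.
\end{remark}

The last level of the hierarchy cannot be passed even with unlimited memory and nonlinear rules. By a \emph{deterministic algorithm based on $T$} we mean one that starts at $x_0=0$ and chooses $x_{k+1}$ as an arbitrary function of $Tx_0,\dots,Tx_k$.

\begin{theorem}\label{all}
Let $\kappa\ge20$, $\eta>0$ and $N\ge1$, and let the dimension of $\HH$ be sufficiently large or infinite. For every deterministic algorithm based on $T$ there is a problem in $\PP$ on $\HH$, with $x^*\ne x_0$, such that
$$\|x_N-x^*\|\ge\frac12\Big(1-\frac{32}{\kappa\ln\kappa}\Big)^N\|x_0-x^*\|.$$
\end{theorem}

\begin{proof}
Let $K$ be the compact set consisting of $0$ and all multipliers. On its complement in the Riemann sphere define
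$$\omega(\tau)=\Big(1-\frac1{(1+\mu)\tau}\Big)^{1/\alpha_*},\qquad\varphi=\frac{1-\omega}{1+\omega}.$$
The expression in parentheses lies in $\Sigma$. Hence $\varphi$ is holomorphic, $|\varphi|<1$ and $\varphi(\infty)=0$. Lemma \ref{elem} with a large $m$ gives $\omega(1)=(1+\kappa/\delta)^{-1/\alpha_*}\le16/(\kappa\ln\kappa)$. Thus $\varphi(1)\ge\theta:=1-32/(\kappa\ln\kappa)>0$.

Let $\Pi$ be the set of polynomials $P$ of degree at most $N$ with $P(1)=1$. The maximum principle for $P\varphi^N$ shows that $\max_K|P|\ge\theta^N$ for all $P\in\Pi$. The polynomials of degree at most $N$ with $\max_K|P|=1$ are equicontinuous on $K$. So there is a finite set $K_0$ of multipliers with $\max_{K_0}|P|\ge\frac12\theta^N$ for all $P\in\Pi$. By the minimax theorem, there are weights $w_\tau\ge0$ with sum $1$ such that
\begin{equation}\label{weights}
\sum_{\tau\in K_0}w_\tau|P(\tau)|^2\ge\tfrac14\theta^{2N}\qquad(P\in\Pi).
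\end{equation}

View $X=\CC^{K_0}$ as a real Hilbert space, and set $\Lambda=\operatorname{diag}(\tau)_{\tau\in K_0}$ and $v=(\sqrt{w_\tau})_{\tau\in K_0}$. Identify $X^{N+2}$ with a subspace of $\HH$. On this subspace take the direct sum of the problems from Lemma \ref{plane}, with solution $\hat x=(v,0,\dots,0)$. On its orthogonal complement take $A=\rho\id$ and $B=0$. This is a problem in $\PP$. Its forward-backward operator $\hat T$ is affine, fixes $\hat x$, and has linear part $\Lambda$ on each block. For every orthogonal operator $U$, the operator $U^{-1}\hat TU$ also belongs to a problem in $\PP$.

We build $U$ while the algorithm runs. Before $x_k$ is treated, $U$ is an isometry on a finite-dimensional subspace, with range in
$$L_k=\operatorname{span}_\R\{\Lambda^j(\id-\Lambda)v:0\le j<k\}\times X^k\times\{0\}^{N+1-k}.$$
Extend $U$ to $x_k$ by sending the component of $x_k$ orthogonal to the current domain isometrically into the unused block number $k+2$. Then $\hat TUx_k\in L_{k+1}$. If $k<N$, extend $U$ so that its range also contains this vector, and return the preimage as $Tx_k$. After treating $x_N$, extend $U$ to an orthogonal operator.

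All the answers agree with the problem whose operator is $U^{-1}\hat TU$. Its solution $x^*=U^{-1}\hat x$ has norm $1$. The first block of $U(x^*-x_N)$ equals $P(\Lambda)v$ for some $P\in\Pi$, and \eqref{weights} finishes the proof.
\end{proof}

\begin{remark}
By Theorems \ref{upper} and \ref{all}, for large $\kappa$ and small $\varepsilon$, reducing the distance to $x^*$ by a factor $\varepsilon$ takes of the order of $\kappa\ln\kappa\,\ln(1/\varepsilon)$ evaluations of $T$ at the best step size. The lower bounds concern one fixed step size, and their operators $A$ are in general not subdifferentials. The dependence on $m$ in Theorem \ref{main} is proved for constant coefficients. We have not tried to optimize the absolute constants.
\end{remark}

\section{Convergence rates for dynamical systems of fractional order}\label{sec4}

No single system of finite order has a positive rate for every $\rho>0$. Otherwise, letting $\mu\downarrow0$ in \eqref{zeta}, the nonconstant rational function $1/(1+H)$ would vanish at $0$ and map the right half-plane into $\overline\Sigma$. This is impossible, as $\Sigma$ has opening less than $\pi$. The function $s^\alpha$ with $\alpha<\alpha_*$ does have both properties, which suggests the system
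\begin{equation}\label{frac}
\left\{\begin{array}{l}
\dfrac1{\Gamma(1-\alpha)}\displaystyle\int_0^t\frac{\dot x(s)}{(t-s)^\alpha}\,ds=J_{\eta A}\big(x(t)-\eta B(x(t))\big)-x(t)\\[2ex]
x(0)=x_0,
\end{array}\right.
\end{equation}
where $0<\alpha<1$. A \emph{strong global solution} of \eqref{frac} is a locally absolutely continuous function $x:[0,+\infty)\to\HH$ with $x(0)=x_0$ that satisfies the equation almost everywhere.

Put $k_a(t)=t^{a-1}/\Gamma(a)$, so that $k_a*k_{a'}=k_{a+a'}$. For locally absolutely continuous functions, \eqref{frac} is equivalent to $x=x_0-k_\alpha*R(x)$. This equation has a unique continuous solution, by the contraction principle in an exponentially weighted supremum norm. On a bounded interval, the quotients $\varphi(t)=\|x(t+h)-x(t)\|/h$, $0<h\le1$, satisfy $\varphi\le Ck_\alpha+(1+\delta)k_\alpha*\varphi$ with $C$ independent of $h$. Iterating this inequality gives $\varphi(t)\le C't^{\alpha-1}$. Hence \eqref{frac} has a unique strong global solution, and it is locally Lipschitz continuous on $(0,+\infty)$.

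\begin{theorem}\label{fractional}
Let $\eta>0$ be arbitrary and let $\alpha_*=\frac2\pi\arctan\frac\beta\eta$.
\begin{enumerate}
\item[(i)] Let $0<\alpha<\alpha_*$. Let $A$ be maximally monotone and $B$ be monotone and $\frac1\beta$-Lipschitz continuous, with $\zer(A+B)\ne\emptyset$. Then the solution of \eqref{frac} converges strongly to a zero of $A+B$. Moreover, for every $z\in\zer(A+B)$ and $\ell>0$,
\begin{equation}\label{fracrate}
\frac1\ell\int_\ell^{2\ell}\|R(x(t))\|^2dt\le\frac{C\|x_0-z\|^2}{\ell^{2\alpha}},\qquad
\frac1\ell\int_\ell^{2\ell}\|\dot x(t)\|^2dt\le\frac{C\|x_0-z\|^2}{\ell^2},
\end{equation}
where $C$ depends only on $\alpha$ and $\delta$.
\item[(ii)] If $\alpha_*<\alpha<1$, there are $\rho>0$ and a planar problem in $\PP$ for which \eqref{frac} has an unbounded solution.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\phi=\pi\alpha/2$. The hypothesis says that $\theta:=\cos\phi-\delta\sin\phi>0$. Constants $C$ depend only on $\alpha$ and $\delta$. We use the unitary Fourier transform and, for $0<s<2$, the standard identity
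$$Q_s(u,v):=\int_\R|\omega|^s\re\ip{\hat u}{\hat v}\,d\omega=c_s\iint_{\R^2}\frac{\ip{u(t)-u(t')}{v(t)-v(t')}}{|t-t'|^{1+s}}\,dt\,dt',\qquad c_s>0.$$
For a compactly supported function $\xi$ of bounded variation, let
$$D^\alpha\xi(t)=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty\frac{\xi(t)-\xi(t-h)}{h^{1+\alpha}}\,dh.$$
This function is integrable. Its Fourier transform is $\psi\hat\xi$, where $\psi(\omega)=|\omega|^\alpha e^{i\phi\sgn\omega}$.

\smallskip
\emph{Step 1: an energy estimate.} The argument is in the spirit of the multipliers of Zames and Falb \cite{zf}. For $z\in\zer(A+B)$ let $\xi=(x-z)1_{[0,\ell]}$ and $b=\eta(B(z+\xi)-Bz)$. The double integral shows that $Q_\alpha(\xi,b)\ge0$ and $Q_\alpha(b,b)\le\delta^2Q_\alpha(\xi,\xi)$. Apply Plancherel's formula for each $h$ and then integrate in $h$, which is allowed because $\hat\xi$ and $\hat b$ are $O(1/(1+|\omega|))$. We get
\begin{align*}
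\int_0^\ell\ip{D^\alpha\xi}{\xi+b}\,dt&\ge\cos\phi\,\big(Q_\alpha(\xi,\xi)+Q_\alpha(\xi,b)\big)-\sin\phi\,\sqrt{Q_\alpha(\xi,\xi)Q_\alpha(b,b)}\\
&\ge\theta\,Q_\alpha(\xi,\xi)\ge\frac{\theta c_\alpha}\alpha\int_0^\ell t^{-\alpha}\|\xi(t)\|^2dt.
\end{align*}
In the last step we kept only the pairs with $t'<0$. By Fubini's theorem and \eqref{frac}, $D^\alpha\xi=k_{1-\alpha}\,(x_0-z)-R(x)$ on $(0,\ell)$. Lemma \ref{basic}(i) now gives
\begin{equation}\label{energy}
\int_0^\ell t^{-\alpha}\|x(t)-z\|^2dt\le C\int_0^\ell t^{-\alpha}\ip{x_0-z}{Gx(t)-Gz}\,dt.
\end{equation}
By the Cauchy--Schwarz inequality, the left-hand side is at most $C\ell^{1-\alpha}\|x_0-z\|^2$. Therefore
\begin{equation}\label{mean}
\frac1\ell\int_0^\ell\|x(t)-x_0\|^2dt\le C\|x_0-z\|^2\qquad(\ell>0).
\end{equation}

\smallskip
\emph{Step 2: proof of \eqref{fracrate}.} On $[0,4]$ set $y(t)=x(\ell t)-x_0$ and $r(t)=\ell^\alpha R(x(\ell t))$, and extend both by zero. Then $D^\alpha y=-r$ on $(0,4)$, and $Y:=\|y\|_2\le C\|x_0-z\|$ by \eqref{mean}. Now let $b=\eta(B(x_0+y)-Bx_0)$ and $g=y+b$. Fix $\chi\in C_c^\infty(0,4)$ with $0\le\chi\le1$ and $\chi=1$ on $[1,2]$. The functions
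$$u=\chi y,\qquad v=\chi g,\qquad w=\chi r$$
are Lipschitz continuous with compact support. Put $e=D^\alpha u+w=D^\alpha(\chi y)-\chi D^\alpha y$, so that
$$\hat e(\omega)=\frac1{\sqrt{2\pi}}\int_\R\hat\chi(\omega-\omega')\big(\psi(\omega)-\psi(\omega')\big)\hat y(\omega')\,d\omega'.$$
We have
$$|\psi(\omega)-\psi(\omega')|\le C|\omega-\omega'|^\alpha,\qquad|\omega|^{1-\alpha}|\psi(\omega)-\psi(\omega')|\le C|\omega-\omega'|.$$
The second bound follows from the mean value inequality if $|\omega-\omega'|\le|\omega|/2$, and from the first bound otherwise. Young's inequality yields $\|(1+|\omega|^{1-\alpha})\hat e\|_2\le CY$. Consequently,
\begin{equation}\label{comm}
\|w\|_2\le C(Y+\|\dot u\|_2),\qquad Q_{2-\alpha}(e,v)\le CY\|\dot v\|_2.
\end{equation}

Almost everywhere on $(0,4)$ we have $\ip{\dot y}{\dot b}\ge0$ and $\|\dot b\|\le\delta\|\dot y\|$. By the product rule, the function $a=\chi b=v-u$ satisfies
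$$\|\dot a\|_2\le\delta\|\dot u\|_2+CY,\qquad\int\ip{\dot u}{\dot a}\,dt\ge-CY(Y+\|\dot u\|_2).$$
Since $|\omega|^{2-\alpha}\psi(\omega)=\omega^2e^{i\phi\sgn\omega}$, it follows that
\begin{equation}\label{coer}
\begin{aligned}
Q_{2-\alpha}(D^\alpha u,v)&\ge\cos\phi\,\Big(\|\dot u\|_2^2+\int\ip{\dot u}{\dot a}\,dt\Big)-\sin\phi\,\|\dot u\|_2\|\dot a\|_2\\
&\ge\theta\|\dot u\|_2^2-CY(Y+\|\dot u\|_2).
\end{aligned}
\end{equation}
Write $[F]=F(t)-F(t')$. Expanding both sides shows that
$$\ip{[w]}{[v]}=\chi(t)\chi(t')\ip{[r]}{[g]}+[\chi]\,\big[\ip wg\big].$$
The first term on the right is nonnegative by Lemma \ref{basic}(i). As $|\omega|^{2-\alpha}\hat\chi$ is integrable,
\begin{equation}\label{loc}
Q_{2-\alpha}(w,v)\ge Q_{2-\alpha}\big(\chi,\ip wg\big)\ge-C\|\ip wg\|_1\ge-CY\|w\|_2.
\end{equation}
Add \eqref{coer} and \eqref{loc} and compare with \eqref{comm}. This gives $\theta\|\dot u\|_2^2\le CY(Y+\|\dot u\|_2)$, whence $\|\dot u\|_2+\|w\|_2\le CY$. Restricting to $[1,2]$ and undoing the scaling proves \eqref{fracrate}.

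Every absolutely continuous function $F:[1,2]\to\HH$ satisfies
\begin{equation}\label{sob}
\max_{[1,2]}\|F\|^2\le\|F\|_2^2+2\|F\|_2\|\dot F\|_2.
\end{equation}
Apply this to $x(\ell\,\cdot)-x_0$ and to $R(x(\ell\,\cdot))$. By \eqref{mean} and \eqref{fracrate}, the trajectory is bounded and $R(x(t))\to0$ as $t\to+\infty$.

\smallskip
\emph{Step 3: the limit.} We adapt Browder's approximating curve \cite{browder}. For $s>0$, the operator
$$p\mapsto\eta A((1+s)p-sx_0)+\eta Bp+s(p-x_0)$$
is maximally monotone and strongly monotone. Its zero $p_s$ satisfies $Rp_s=s(x_0-p_s)$. By Lemma \ref{basic}(i),
\begin{equation}\label{curve}
s\ip{x_0-p_s}{Gp-Gp_s}\le\ip{Rp}{Gp-Gp_s}\qquad(p\in\HH).
\end{equation}
For $p=z$ this gives $\|p_s-z\|^2\le\ip{x_0-z}{Gp_s-Gz}$. Hence $(p_s)$ is bounded, and $Rp_s\to0$ as $s\downarrow0$.

Choose $s_n\downarrow0$ such that $p_n:=p_{s_n}\rightharpoonup\bar x$ and $Gp_n\rightharpoonup\bar g$. Taking $s=s_n$ and $p=p_k$ in \eqref{curve} and letting $k\to\infty$, we get $\ip{p_n-x_0}{Gp_n-\bar g}\le0$. Therefore
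$$\|p_n-\bar x\|^2\le\ip{p_n-\bar x}{Gp_n-G\bar x}\le\ip{x_0-\bar x}{Gp_n-\bar g}+\ip{p_n-\bar x}{\bar g-G\bar x}\to0.$$
Thus $p_n\to\bar x$ strongly and $R\bar x=0$.

Now take $s=s_n$ and $p=x(t)$ in \eqref{curve}. Let first $t\to+\infty$ and then $n\to\infty$. By the last conclusion of Step 2,
$$\limsup_{t\to+\infty}\ip{x_0-\bar x}{Gx(t)-G\bar x}\le0.$$
By \eqref{energy} with $z=\bar x$, it follows that $\int_0^{2\ell}t^{-\alpha}\|x(t)-\bar x\|^2dt=o(\ell^{1-\alpha})$. So $x(\ell\,\cdot)-\bar x$ tends to zero in $L^2(1,2)$ as $\ell\to+\infty$, while its derivative stays bounded there by \eqref{fracrate}. Inequality \eqref{sob} shows that $x(t)\to\bar x$.

\smallskip
(ii) As $\alpha>\alpha_*$, there is a small $s_0$ with $\re s_0>0$ and $s_0^\alpha/(1+s_0^\alpha)\notin\overline\Sigma$. For small $\rho>0$ we then have
$$1-\frac1{(1+\mu)(1+s_0^\alpha)}\notin\Sigma,$$
so $1+s_0^\alpha$ is a multiplier. Take the corresponding problem from Lemma \ref{plane}, with $x^*=0$, and let $x_0=1$. If the solution were bounded, its Laplace transform would be holomorphic in the right half-plane. But this transform equals $s^{\alpha-1}/(s^\alpha-s_0^\alpha)$, which has a pole at $s_0$.
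\end{proof}

\begin{remark}
On $\PP$, part (i) also gives exponential convergence for every step size. Indeed, $Rx-\eta(Bx-BTx)\in\eta(A+B)(Tx)$ implies $\|x-x^*\|\le(1+\frac{1+\delta}\mu)\|Rx\|$. By \eqref{fracrate} and \eqref{sob}, there is then an $\ell$, depending only on $\alpha$, $\delta$ and $\mu$, such that $\|x(\ell)-x^*\|\le\frac12\|x_0-x^*\|$. It suffices to restart \eqref{frac} at the times $\ell,2\ell,\dots$
\end{remark}

\end{document}
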